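# Von Neumann Meets Student: Exactly Independent Residuals for Smooth Symmetric Errors of Unknown Law

Claude

*Autonomous unpublished manuscript*

**Summary**. In a normal linear model with $p$ coefficients, $m+p$ observations yield $m$ residuals that are exactly i.i.d. with the law of the errors. We show that exactness survives when that law is unknown, if the number of observations is allowed to be random. Assume a bounded, regular design with an intercept, and a symmetric error density with known bounds on its fourth moment and on the smoothness of its logarithm. There is then a procedure whose $m$ outputs are exactly i.i.d. with the unknown density, and which, with probability tending to one, are residuals $Y_j-x_j^T\beta^*$. The least possible number of observations per output, as a limit in probability, is a supremum of ratios of Kullback–Leibler divergences. If the density is also known to be unimodal, that number is one. For nonparametric classes, convergence in probability cannot be improved to convergence in mean.

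For smooth, compact, finite-dimensional families the same kind of ratio is the optimal asymptotic *expected* cost, at interior parameters, of converting samples from one family exactly into samples from another. In particular, this gives the optimal cost per coin of a smooth Bernoulli factory run in bulk.

## 1. Introduction.

**The price of an unknown mean.** Suppose you are handed a stream of observations $Y_i=\mu+\varepsilon_i$ and asked for $m$ independent copies of the error. How many observations will you use up? If the errors are normal, $n=m+1$ will do. Elton and Gardner [**7**] obtain a particularly simple answer from a Householder reflection:

$$W_j=Y_{j+1}-\mu^*,\qquad \mu^*=\overline Y+\frac{Y_1-\overline Y}{\sqrt n+1}.$$

In regression they get "independent residuals" $Y_j-x_j^T\beta^*$ in the same way, by perturbing the least squares estimator. Theil's BLUS residuals [**19**] and recursive residuals [**5**] are earlier constructions with the same distribution.

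All of these need normality. Without it one can take differences of pairs, much as von Neumann [**21**] did with a biased coin. That uses $2m$ observations, and it gives the law of a difference, which is not what was asked for. Transformed residuals such as Khmaladze's [**10**] give convenient limit laws, but not exact ones.

It turns out that no formula in a fixed number of observations can work when the shape of the error law is unknown. So we will do what C. Stein [**17**] did with Student's problem, and let the data decide when to stop.

***Linear Regression Setup:*** $Y_i=x_i^T\beta+\varepsilon_i$ for $i=1,2,\dots$, with $\beta\in\mathbb R^p$ unknown. The rows $x_i$ are known and bounded, their first coordinate is 1, and $n^{-1}\sum_{i\le n}x_ix_i^T$ has a positive definite limit. Let $\mathcal S_L$ be the set of even densities $f=e^{-V_f}$ such that

$$|V_f''|\le L,\qquad V_f''\text{ is }L\text{-Lipschitz},\qquad \int w^4f(w)\,dw\le L,$$

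with the $L^1$ distance $\|f-g\|$. The errors are i.i.d. with an unknown density $f$, of variance $\sigma^2$, belonging to a known closed set $\mathcal F\subseteq\mathcal S_L$ that has at least two elements.

A *procedure* reads the observations in order, may use independent randomization, stops at an almost surely finite time $N_m$, and reports $W_1,\dots,W_m$. It is *exact* if the $W_j$ are i.i.d. with density $f$, for every $\beta$ and every $f\in\mathcal F$.

Write

$$K(f,g;u)=\int f(w)\log\frac{f(w)}{g(w+u)}\,dw,\qquad K(f,g)=K(f,g;0),\qquad D(f,g)=\min_uK(f,g;u),$$

and let

$$c(f)=\sup_{g\in\mathcal F,\ g\ne f}\frac{K(f,g)}{D(f,g)}.$$

The numerator is the evidence against $g$ carried by one true error. The denominator is the evidence carried by one observation whose center is unknown. Lemma 7 shows that $1\le c(f)<\infty$.

**Theorem 1.** *Assume the regression setup above.*

*(a) There are exact procedures, and events $E_m$ with $P(E_m)\to1$, such that on $E_m$*

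$$N_m\le (c(f)+o(1))\,m\qquad\text{and}\qquad W_j=Y_j-x_j^T\beta^*,\quad j=1,\dots,m,$$

*where $\beta^*$ is a randomized estimator. Both limits are uniform in $\beta$ and $f\in\mathcal F$. Moreover $E\big[1_{E_m}\sum_{j\le m}(W_j-\varepsilon_j)^2\big]\le4p\sigma^2$.*

*(b) For any exact procedures, any $\beta$, any $f\in\mathcal F$ and any $c'<c(f)$, we have $P(N_m\le c'm)\to0$.*

**Corollary 2.** *If $\mathcal F$ is the set of unimodal members of $\mathcal S_L$, then $c(f)=1$ for every $f\in\mathcal F$. So $m$ exactly i.i.d. copies of the error can be had from $m+o_P(m)$ observations.*

This class is infinite-dimensional. For large enough $L$ it contains any given centered normal or logistic density, or $t$ density with more than four degrees of freedom. Any statistic at all, computed from the $W_j$, has exactly the distribution it would have if computed from the true errors.

Without unimodality the price can be high, even when the errors happen to be normal. Let $f$ be $N(0,1)$, and suppose $\mathcal F$ contains $g=\frac12N(-a,1)+\frac12N(a,1)$. Then $K(f,g)\ge a^2/2-a$ and $D(f,g)\le\log2$, so $c(f)\ge(a^2/2-a)/\log 2$.

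Outside $E_m$ the procedure may run for a very long time. That cannot be helped.

**Theorem 3.** *In the regression setup, let $f\in\mathcal F$. Suppose that for each even $h\in C_c^\infty$ with $\int hf=0$, the density $f(1+th)$ is in $\mathcal F$ for small $|t|$. Then every exact procedure, even with $m=1$, has $E_{\beta,f}N_m=\infty$ for almost every $\beta$.*

The hypothesis holds for the class in Corollary 2 when $f$ is standard normal and $L>3$.

**Finitely many parameters.** For parametric families the expected cost is finite, symmetry is not needed, and the outputs need not be errors at all.

Let $\Theta\subset\mathbb R^d$ be compact and convex with non-empty interior. Call a family of densities $q_\theta$ on a standard Borel space *regular* if they are positive, $\log q_\theta(w)$ is $C^\infty$ in $\theta$, and for every $k$ there is a $t>0$ with

$$\int \sup_\theta q_\theta(w)\,e^{tU_k(w)}\,dw<\infty,\qquad U_k(w)=\max_{\theta,\ 1\le|j|\le k}|\partial_\theta^j\log q_\theta(w)|.$$

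Normal, logistic and $t$ location-scale families are regular. So is any smooth positive family on a finite set.

**Theorem 4.** *Let $P_\theta$ and $Q_\theta$ be regular families on $\Theta$. Assume $\theta\mapsto P_\theta$ is one-to-one, with non-singular Fisher information. Put*

$$c(\theta)=\sup_{\theta'\ne\theta}\frac{KL(Q_\theta\|Q_{\theta'})}{KL(P_\theta\|P_{\theta'})}.$$

*Any procedure that turns an i.i.d. $P_\theta$ stream into $m$ exactly i.i.d. $Q_\theta$ variables, for all $\theta\in\Theta$, has $E_\theta N_m\ge c(\theta)m$. There are such procedures with $E_\theta N_m/m\to c(\theta)$ at every interior point $\theta$.*

Taking $P_\theta$ to be the law of $\mu+\varepsilon$ and $Q_\theta$ the law of $\varepsilon$ answers our opening question for such families, skew or not, when $\mu$ lies in a known interval.

Taking both families to be coins, with biases $\theta$ and $\varphi(\theta)$, gives the Bernoulli factory problem of Keane and O'Brien [**9**]. The work of Nacu and Peres [**15**], Huber [**8**] and Mendo [**12**] concerns the cost of one output coin. The Cramér–Rao lower bound in [**12**] is the limit of our ratio as $\theta'\to\theta$, and in general it cannot be attained, even in bulk. For $\varphi(\theta)=2\theta$ on $[0.05,0.45]$, at $\theta=1/4$, it equals 3, whereas $c(\theta)>5.9$.

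Conversions between statistical models with a small total variation error are studied in [**2**] and [**11**]. The closest exact results that we know concern finitely many parameter values. For two values, Mu, Pomatto, Strack and Tamuz [**14**] compare large samples of fixed size by Rényi divergences, and Morris and Strack [**13**] relate sequential sampling costs to Kullback–Leibler divergences. Our Kullback–Leibler lower bounds are standard changes of measure. The point of Theorems 1 and 4 is that they are attained, with no error, over a continuum of laws.

*Remark.* These are theorems about the number of observations; no claim is made about computing time. Nonparametric classes of skew errors are not treated.

## 2. Coins and Exactness.

Let $\Theta$ be a compact metric space, and let the observations be independent. Say that $\theta$ is *learnable* if, for every time $t$ and every $a>0$, there is an estimator $\hat\theta$ with these properties. It uses finitely many observations, all after time $t$, and takes finitely many values in $\Theta$. Its law depends only on $\theta$, and continuously. It is within $a$ of $\theta$ with probability at least $1-a$, for every $\theta$.

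The first lemma is the argument of Keane and O'Brien [**9**], in this setting.

**Lemma 5.** *If $\theta$ is learnable and $\varphi:\Theta\to(0,1)$ is continuous, then starting at any time one can toss a coin with bias exactly $\varphi(\theta)$.*

*Proof.* Let $\varphi_1=\varphi$. Given a continuous $\varphi_j:\Theta\to(0,1)$, compactness lets us choose $\hat\theta_j$ so accurate that $b_j(\theta)=E_\theta\varphi_j(\hat\theta_j)$ satisfies $|b_j-\varphi_j|<\min(\varphi_j,1-\varphi_j)$ everywhere. Then $\varphi_{j+1}=2\varphi_j-b_j$ is again continuous with values in $(0,1)$, and $\varphi=\sum_j2^{-j}b_j$. Pick $j$ with probability $2^{-j}$, compute $\hat\theta_j$, and toss a coin with the known bias $\varphi_j(\hat\theta_j)$. □

**Lemma 6.** *Let $\theta$ be learnable, and let $q_\theta$ be probability densities bounded by an integrable function $q^*$. Suppose a procedure either fails or releases an output, and that released outputs have sub-probability density $\ell_\theta$. If $\ell_\theta(w)<q_\theta(w)$ for all $\theta,w$, and both sides are continuous in $\theta$, then the procedure can be continued after failure so that its output has density exactly $q_\theta$.*

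*Proof.* Let $r_\theta=q_\theta-\ell_\theta$, so the failure probability is $\int r_\theta$. After failure, draw $w$ with density proportional to $q^*$. Accept it with probability $r_\theta(w)/2q^*(w)$, using Lemma 5 on fresh observations, and repeat until acceptance. (The choices in Lemma 5 are measurable in $w$ if we always take the first adequate estimator in a fixed sequence.) The accepted value has density $r_\theta/\int r_\theta$, so the total density is $\ell_\theta+r_\theta$. □

So what we need is a procedure that rarely fails and *never produces any output too often*, under any value of the parameter.

## 3. Application to Regression.

Constants $C$ in this section depend only on $L$ and the bounds on the design, unless indicated.

**Lemma 7.** *The set $\mathcal S_L$ is compact, and convergence in it is equivalent to locally uniform convergence of $V_f,V_f',V_f''$. Its members satisfy*

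$$C^{-1}e^{-Lw^2/2}\le f(w)\le C(1+|w|)^{-4}.\qquad(1)$$

*The functions $K(f,g;u)$ and $D(f,g)$ are continuous, $D(f,g)>0$ for $f\neq g$, and $c$ is finite and continuous on $\mathcal F$.*

*Proof.* On one of the two unit intervals ending at $w$, the density is at least $f(w)e^{-L/2}$. With the moment bound, this gives the upper bound in (1). Also $|V_f(w)-V_f(0)|\le Lw^2/2$, and half the mass lies in $|w|\le(2L)^{1/4}$. This bounds $f(0)$ below and gives the lower bound. The statements about convergence, and the continuity of $K$, follow from Arzelà–Ascoli and dominated convergence.

By (1), $K(f,g;u)\to\infty$ uniformly as $|u|\to\infty$, so $D$ is continuous. Since the densities are even, $K(f,g;u)$ vanishes only when $g=f$ and $u=0$.

The function $u\mapsto K(f,g;u)$ is even. Its second derivative $\int f(w)V_g''(w+u)\,dw$ is jointly continuous, and at $g=f$, $u=0$ it is the Fisher information $I_f=\int f(V_f')^2>0$. So for $g$ near $f$ the function is convex on a fixed interval about 0, and bounded away from 0 outside that interval. Hence $D(f,g)=K(f,g)$ near the diagonal. Thus $K/D$ extends continuously to $\mathcal S_L\times\mathcal S_L$, and the claim about $c$ follows. □

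For a block of $n$ rows, forming a full-rank matrix $X$, and for $w\in\mathbb R^n$, define

$$\mathcal M_w(g)=\int_{\mathbb R^p}\prod_i g(w_i+x_i^Tb)\,db,\qquad J_w(g)=\frac{\mathcal M_w(g)}{\prod_ig(w_i)}.$$

These are finite and continuous in $g$, by (1). Notice that $\mathcal M_w(g)$ depends only on the projection of $w$ onto $col(X)^\perp$. Up to a factor depending only on $X$, it is the density of the ordinary residual vector when the errors have density $g$. In particular $\mathcal M_Y=\mathcal M_\varepsilon$, and

$$P_g\big(\mathcal M_Y(g)\le t\,\mathcal M_Y(f_0)\big)\le t\qquad\text{for all } f_0\text{ and }t>0.\qquad(2)$$

The key estimate is the following. Part (i) is a form of the adaptivity of regression with symmetric errors (see Bickel [**4**]).

**Lemma 8.** *Fix $\lambda>0$. Let the block satisfy $X^TX\ge\lambda nI$, and let $w_1,\dots,w_n$ be i.i.d. with density $f\in\mathcal S_L$. For every $\alpha>0$ there is a $\delta>0$ such that, for every $\tau>0$ and all large $n$, the following hold together with probability at least $1-\alpha$:*

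*(i) $|\log J_w(g)-\log J_w(f)|\le\alpha$ for all $g\in\mathcal S_L$ with $\|g-f\|\le\delta$;*

*(ii) $\log J_w(g)-\log J_w(f)\le n\,(K(f,g)-D(f,g)+\tau)$ for all $g\in\mathcal S_L$;*

*(iii) $\big|\sum_i\log(f/g)(w_i)-nK(f,g)\big|\le n\tau$ for all $g\in\mathcal S_L$.*

*Neither $\delta$ nor the threshold for $n$ depends on $f$ or on the block.*

We postpone its proof to the end of the section.

*Proof of Theorem 1(a).* Take $\lambda$ to be half the least eigenvalue of the limit matrix in the setup. Every block used below satisfies the hypothesis of Lemma 8 once it is long enough, since it either has a fixed start or has length comparable to its endpoint.

On the event of that lemma, for all $g$, and all $f_0$ within $\delta$ of $f$,

$$\log\mathcal M_w(g)-\log\mathcal M_w(f_0)\le n\big(-D(f,g)+K(f,f_0)+3\tau\big)+\alpha.\qquad(3)$$

Since $D$ is bounded away from zero outside any neighborhood of the diagonal, maximizing $\mathcal M_Y$ over a fine finite net in $\mathcal F$ estimates $f$ to any desired accuracy and confidence, uniformly. The law of this estimator is free of $\beta$ and continuous in $f$. So $f$ is learnable.

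Fix $\alpha\in(0,1)$ and take $\delta$ from Lemma 8. Choose $D_0>0$ so that $D(f_0,g)\ge D_0$ whenever $\|g-f_0\|\ge\delta/2$. Choose $\tau>0$ with

$$6\tau\,(1+\max_{\mathcal F}c)\le\alpha D_0.$$

Finally choose $0<a\le\min(\alpha,\delta/2)$ so small that moving $f$ by at most $a$ changes $K(f,g)$ and $D(f,g)$ by at most $\tau$, for every $g$, and changes $c(f)$ by at most $\alpha$.

Set aside the first $m$ observations, and proceed as follows.

1. From the next $\lceil\alpha m\rceil$ observations, compute a finite-valued estimator $\hat f\in\mathcal F$ that is within $a$ of $f$ with probability at least $1-a$.
2. Take $k=\lceil(c(\hat f)-1+\alpha)m\rceil$ more observations. Fail unless, on this block,
$$\log\mathcal M_Y(g)-\log\mathcal M_Y(\hat f)\le-k\,(D(\hat f,g)-6\tau)\quad\text{for all }g\in\mathcal F.$$
3. Return to the first $m$ observations. Draw $\beta^*$ from the density proportional to $\prod_{j\le m}\hat f(Y_j-x_j^Tb)$, which is Pitman's [**16**] posterior under $\hat f$. Let $W_j=Y_j-x_j^T\beta^*$.
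4. Fail unless $W\in G(\hat f)$. Here $G(f_0)$ is the set of $w$ such that $\log J_w(g)-\log J_w(f_0)$ is at most $m(K(f_0,g)-D(f_0,g)+6\tau)$ for all $g\in\mathcal F$, and at most $2\alpha$ when $\|g-f_0\|\le\delta/2$.
5. Release $W$ with probability $e^{-3\alpha}$, and otherwise fail.

*No output is produced too often.* Let the errors have density $g\in\mathcal F$, and condition on $\hat f=f_0$. Step 3 keeps the component of $\varepsilon$ in $col(X)^\perp$, and redraws the other component from its conditional law under $f_0$. So the density of $W$ is

$$\prod_jf_0(w_j)\,\frac{\mathcal M_w(g)}{\mathcal M_w(f_0)}=\prod_jg(w_j)\,\frac{J_w(g)}{J_w(f_0)}.\qquad(4)$$

The blocks are independent, so the density $\ell_g$ of released outputs satisfies

$$\frac{\ell_g(w)}{\prod_jg(w_j)}=e^{-3\alpha}\sum_{f_0}P_g(\hat f=f_0)\left\{P_g(\text{step 2 passes}\mid\hat f=f_0)\,1_{G(f_0)}(w)\,\frac{J_w(g)}{J_w(f_0)}\right\}.$$

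If $\|g-f_0\|\le\delta/2$, the term in braces is at most $e^{2\alpha}$. Otherwise write $D=D(f_0,g)\ge D_0\ge6\tau$, and note that $K(f_0,g)-D\le(c(f_0)-1)D$. By (2), the logarithm of the term in braces is at most

$$-k(D-6\tau)+m\big((c(f_0)-1)D+6\tau\big)\le m\big(-\alpha D+6\tau(c(f_0)+\alpha)\big)\le0.$$

Therefore $\ell_g(w)\le e^{-\alpha}\prod_jg(w_j)$ for all $g$ and $w$. Both sides are continuous in $g$, and (1) gives an integrable bound. Lemma 6 makes the procedure exact.

*Failure is rare.* Let the errors have density $f$, let $m$ be large, and condition on $\hat f=f_0$ with $\|f_0-f\|\le a$. By (3) and the choice of $a$, step 2 passes with probability at least $1-\alpha$. The event of Lemma 8 for the first block is contained in $G(f_0)$, and on it $J_w(f)/J_w(f_0)\ge e^{-\alpha}$. So by (4), step 4 passes with probability at least $(1-\alpha)e^{-\alpha}$.

Let $E_m$ be the event that $\|\hat f-f\|\le a$ and $W$ is released. Then $P(E_m)\ge1-7\alpha$, and on $E_m$ we have $N_m\le(c(f)+3\alpha)m+2$. This holds for all $m$ beyond a threshold free of $f$ and $\beta$, so we can let $\alpha\to0$ slowly with $m$. For the finitely many remaining $m$, use Lemma 6 with $\ell=0$.

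Finally, let $\Pi$ be the projection onto $col(X)$ for the first block. On $E_m$ we have $W-\varepsilon=\Pi W-\Pi\varepsilon$. Both $W$ and $\varepsilon$ have mean zero and covariance $\sigma^2I$, so each projection has expected squared length $p\sigma^2$. This gives the bound $4p\sigma^2$. □

*Proof of Corollary 2.* The unimodal members form a closed set. If $f$ is even and unimodal, then $P(|\varepsilon+u|>t)\ge P(|\varepsilon|>t)$ for all $u$ and $t$ (the simplest case of Anderson's inequality [**1**]). If $g$ is even and unimodal, $V_g(w)$ is non-decreasing in $|w|$. So $EV_g(\varepsilon+u)\ge EV_g(\varepsilon)$, which says that $D(f,g)=K(f,g)$. □

*Proof of Lemma 8.* All estimates are uniform in $f$ and the block. Write $J_w(g)=\int e^{-\Lambda_g(b)}db$, where

$$\Lambda_g(b)=\sum_i\big[V_g(w_i+x_i^Tb)-V_g(w_i)\big].$$

Since the rows are bounded and $X^TX\ge\lambda nI$, there is a $\kappa>0$ such that, for every $b$,

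$$|x_i^Tb|\ge\kappa|b|\quad\text{for at least }\kappa n\text{ indices }i.\qquad(5)$$

*Large $b$.* With probability tending to one, $\sum w_i^2\le Cn$. For large $|b|$, at least half the indices in (5) then have $|w_i+x_i^Tb|\ge\kappa|b|/2$. By (1), $\Lambda_g(b)\ge2\kappa n\log|b|-Cn$. So for a fixed large $B$, the region $|b|>B$ contributes at most $e^{-n}$ to every $J_w(g)$.

*Bounded $b$.* We have

$$\sup_{g,\ |b|\le B}\ \frac1n\Big|\sum_i\big[V_g(w_i+x_i^Tb)-V_f(w_i)-K(f,g;x_i^Tb)\big]\Big|\to0\quad\text{in probability.}\qquad(6)$$

For a single pair $(g,b)$ this is Chebyshev's inequality. A finite net gives the supremum, because $V_g(w+u)/(1+|w|^3)$ depends continuously on $(g,u)$ in the supremum norm over $w$, and $E|w_i|^3\le C$. Taking $b=0$ gives (iii). Also (6) gives $\Lambda_g(b)\ge n(D(f,g)-K(f,g)-o_P(1))$, so uniformly in $g$,

$$\log J_w(g)\le n\big(K(f,g)-D(f,g)+o_P(1)\big).\qquad(7)$$

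Now fix a small $r>0$. By (5), (6) and Lemma 7, if $\delta$ is small enough, the region $r\le|b|\le B$ contributes an exponentially small amount for all $g$ within $\delta$ of $f$, with probability tending to one.

*Small $b$.* For $|b|\le r$, Taylor's formula gives

$$\Lambda_g(b)=\sqrt n\,b^TZ_g+\tfrac12b^TH_{g,b}\,b,\qquad Z_g=n^{-1/2}\sum_ix_iV_g'(w_i).$$

Let $\omega(t)$ be the supremum of $|V_g''(t)-V_f''(t)|$ over all pairs at distance at most $\delta$. It is at most $2L$, and tends to zero pointwise as $\delta\to0$. For $\|g-f\|\le\delta$,

$$\frac1n\|H_{g,b}-I_fX^TX\|\le Cr+C\int\omega(t)(1+|t|)^{-4}dt+o_P(1).$$

Since $V_g'$ is odd,

$$Z_g=\int_0^\infty V_g''(t)\,\Gamma(t)\,dt,\qquad\Gamma(t)=n^{-1/2}\sum_ix_i\,\mathrm{sgn}(w_i)\,1\{|w_i|>t\}.$$

By symmetry the terms of $\Gamma(t)$ have mean zero, so $E|\Gamma(t)|\le C(1+t)^{-2}$. Hence $E|Z_f|\le C$, and

$$E\sup_{\|g-f\|\le\delta}|Z_g-Z_f|\le C\int_0^\infty\omega(t)(1+t)^{-2}dt.$$

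Substitute $b=v/\sqrt n$, and choose first $r$ and then $\delta$ small. With probability at least $1-\alpha/2$ for large $n$, every $n^{p/2}J_w(g)$ with $\|g-f\|\le\delta$ is then within a factor $e^{\pm\alpha/2}$ of the one Gaussian integral

$$\int\exp\Big(-v^TZ_f-\frac{I_f}{2n}\,v^TX^TXv\Big)dv.$$

This proves (i). It also gives $J_w(f)\ge n^{-p/2}/C$, which with (7) proves (ii). □

## 4. Finitely Many Parameters, at Finite Expected Cost.

Assume the hypotheses of Theorem 4. In this section *cost* means the expected number of observations. Lemma 6 gave no control over the cost of repairing a failure, so better coins are needed.

Fix $k=d+3$ and a point $\theta_0\in\Theta$. For a function $F$ on $\Theta$, let $\|F\|_m$ be the Sobolev $H^k$ norm of $h\mapsto F(\theta_0+h/\sqrt m)$ on $\sqrt m(\Theta-\theta_0)$.

**Lemma 9.** *(a) Coins with bias $\varphi(\theta)$ have uniformly bounded cost, as $\varphi$ ranges over any set of functions that are bounded in $C^k$ and uniformly bounded away from 0 and 1.*

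*(b) There are $e_0>0$ and $C$ such that, if $m\ge1$ and $\|F\|_m\le e_0$, a coin with bias $\frac12+F(\theta)$ costs at most $Cm\|F\|_m$.*

*Proof.* We use a Poisson estimator, as in [**3**]. Let $\xi_j$ be i.i.d. vectors with mean $z$ and $|\xi_j|\le B$. For a frequency $v$, put $s=1+B^2|v|^2$, and let $N$ be Poisson with mean $s+1$. Then

$$e\prod_{j\le N}\frac{s+iv^T\xi_j}{s+1}$$

has mean $e^{iv^Tz}$ and modulus at most $e$. Suppose $F(z)=\int e^{iv^Tz}\hat F(v)\,dv$ is real. Draw $v$ with density proportional to $|\hat F|$, multiply by the phase of $\hat F(v)$ and by $\int|\hat F|$, and take the real part. This is an unbiased estimator of $F(z)$, bounded by $e\int|\hat F|$. It uses $\int(2+B^2|v|^2)|\hat F|\big/\int|\hat F|$ of the $\xi_j$ on average.

At each $\theta$, some finite partition of the sample space has non-singular information, and each pair of distinct parameters is separated by some event. By compactness, the cell probabilities of a single finite partition embed $\Theta$ smoothly. So $\theta$ is a smooth, compactly supported function of those probabilities. Applying the construction to the cell indicators gives a bounded unbiased estimator of $\theta$, with bounded cost. From now on let $\xi_j$ be copies of that estimator.

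By E. M. Stein's extension theorem [**18**, Ch. VI, Theorem 5], an $H^k$ function on a Lipschitz domain extends to $\mathbb R^d$ with comparable norm. The constant is uniform over dilations of the domain by factors at least 1. By Cauchy–Schwarz, $F$ therefore has an extension with

$$\int(1+|v|^2/m)\,|\hat F(v)|\,dv\le C\|F\|_m.$$

For (b), with probability $2e\int|\hat F|$ run the estimator, divide by its bound to get $Z\in[-1,1]$, and toss a coin with bias $(1+Z)/2$. Otherwise toss a fair coin.

For (a), the estimator gives a coin with bias $(\varphi+C)/2C$, for some $C>1$. Huber [**8**] shows that a coin with bias $u$ yields one with bias $Au$, for known $A>1$, in at most $9.5A/\eta$ expected tosses, provided $Au\le1-\eta$. Multiply by $2C/(1+C)$, take the complement, multiply by $1+C$, and take the complement again. □

The next lemma reduces the outputs to a finite alphabet.

**Lemma 10.** *For each $\alpha>0$ there is a finite partition of the output space, with positive cell probabilities $\pi_\theta$, such that a cell drawn from $\pi_\theta$ can be refined to a point drawn from $Q_\theta$ at cost at most $\alpha$, for all $\theta$.*

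*Proof.* Let $q^*=\sup_\theta q_\theta$ and $U=1+\lceil U_{k+1}\rceil$. Take $t>0$ with $\int Uq^*e^{tU}<\infty$. One cell will be $\{U>B\}$. On it, use rejection sampling from the density proportional to $q^*e^{tU}$, accepting $w$ if $U(w)$ coins with bias

$$e^{-t}\big(q_\theta(w)/q^*(w)\big)^{1/U(w)}$$

all come up heads. By Lemma 9(a), the cost of this cell, weighted by its probability, is at most $C\int_{U>B}Uq^*e^{tU}$. This is small for large $B$.

On $\{U\le B\}$ the functions $l_w(\theta)=\log(q_\theta(w)/q_{\theta_0}(w))$ are totally bounded in $C^k$. Divide this set into finitely many cells of $C^k$ diameter at most $\eta$, and pick a point $w_j$ in cell $j$. On that cell, propose from $Q_{\theta_0}$ conditioned on the cell, and accept with probability $\frac12\exp(l_w(\theta)-l_{w_j}(\theta))$. By Lemma 9(b) with $m=1$, this costs $O(\eta)$. Discard the null cells. □

By Lemma 9(a) and rejection, we can draw from $\pi_\theta$ at some bounded cost. Call these *slow* draws. The next lemma brings the cost down to the right constant.

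**Lemma 11.** *Let $\theta_0$ be interior, let $c>c(\theta_0)$, and let $\alpha>0$. For some $m$ there is a procedure whose output has law $\pi_\theta^m$ for every $\theta$, and whose cost is at most $m\,u(\theta)$, where $u$ is continuous and $u(\theta_0)\le c+\alpha$.*

*Proof of Theorem 4, upper bound.* Consider all continuous functions $u$ that bound the cost per output of some exact block procedure for $Q_\theta$. By Lemmas 10 and 11, their infimum is at most $c(\theta)$ at each interior point. Take a sequence $u_1,u_2,\dots$ dense among them in the supremum norm.

For fixed $j$, use $\lceil\sqrt m\rceil$ observations to get a uniformly consistent $\hat\theta$. Choose $i\le j$ minimizing $u_i(\hat\theta)$, and repeat block procedure $i$ on fresh data until there are $m$ outputs. This is exact, and its cost is at most $m(\min_{i\le j}u_i(\theta)+o(1))$, uniformly in $\theta$. Let $j\to\infty$ slowly with $m$. □

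*Proof of Lemma 11.* There are four parts.

*A finite input alphabet.* Write $\pi=\pi_{\theta_0}$. There is a finite partition of the input space, with positive cell probabilities $\nu_\theta$ and $\nu=\nu_{\theta_0}$, such that for some $\gamma>0$,

$$c\,KL(\nu\|\nu_\theta)-KL(\pi\|\pi_\theta)\ge\gamma|\theta-\theta_0|^2\quad\text{on }\Theta.\qquad(8)$$

Indeed, letting $\theta'\to\theta_0$ in the definition of $c(\theta_0)$ gives $I_Q\le c(\theta_0)I_P$ for the information matrices. A fine partition retains nearly all of $I_P$, and so satisfies (8) near $\theta_0$. For every other $\theta$, some partition makes the left side positive in a neighborhood, since $KL$ is the supremum of its values on finite partitions. Use compactness and take a common refinement.

*The main step.* Let $n=\lceil cm\rceil$ and $\theta=\theta_0+h/\sqrt m$. For a string $x$ of $n$ input symbols and a string $w$ of $m$ output symbols, let

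$$S(x)=\sqrt m\,(\text{frequencies of }x-\nu),\qquad T(w)=\sqrt m\,(\text{frequencies of }w-\pi).$$

Give these zero-sum vectors the norms $|s|^2=c\sum s_i^2/\nu_i$ and $|t|^2=\sum t_j^2/\pi_j$. Dots will denote derivatives at $\theta_0$. By (8) there is a linear map $A$ with $A\dot\nu=\dot\pi$ and $\|A\|<1$. For fixed $h$, the limit laws of $S$ under $\nu_\theta^n$ and of $T$ under $\pi_\theta^m$ are $N(\dot\nu h,I)$ and $N(A\dot\nu h,I)$.

In this Gaussian limit the conversion is classical [**20**]: given $S$, draw $T\sim N(AS,I-AA^*)$. Then $Z=S-A^*T$ is independent of $T$, with mean $(I-A^*A)\dot\nu h$ and covariance $I-A^*A$. Let $\kappa_0(s,t)$ be the density of $N(As,I-AA^*)$ relative to $N(0,I)$. Put

$$\kappa(s,t)=\kappa_0(s,t)\,\chi(s-A^*t)\,1\{|t|\le R\},$$

where $\chi$ is continuous with compact support and $0\le\chi\le1$. Let $\mathcal B=\{w:|T(w)|\le R\}$.

The main step reads $x$, and releases $w$ with probability $\pi^m(w)\kappa(S(x),T(w))/z_m$. Here $z_m$ is the least number at least 1 that makes these probabilities sum to at most 1 for every $x$. The central limit theorem and equicontinuity in $s$ give $z_m\to1$.

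Write the resulting probability of releasing $w$ as $\pi_\theta^m(w)\rho_w(\theta)$. Let $\rho(\theta)$ be the probability of releasing anything, and let

$$\zeta(\theta)=\nu_\theta^n\{|S|\le1\}\ \pi_\theta^m\{|T|\le1\}.$$

Put $r(h)=E\chi(Z)$ in the Gaussian model. For $w\in\mathcal B$ and bounded $h$,

$$\pi_\theta^m(w)/\pi^m(w)=\exp\big(\langle T(w),\dot\pi h\rangle-\tfrac12|\dot\pi h|^2+o(1)\big).$$

So the central limit theorem and the independence of $Z$ and $T$ give

$$\rho_w\to r(h),\qquad\rho\to r(h)P(|T|\le R),\qquad\zeta\to\zeta_\infty(h)=P(|S|\le1)P(|T|\le1),\qquad(9)$$

locally uniformly in $h$, and uniformly in $w\in\mathcal B$.

These limits also hold in the norm $\|\cdot\|_m$. To see this, let $L_x=\nu_\theta^n(x)/\nu^n(x)$, and define $L_w$ likewise. Then $\rho_w$, $\rho$ and $\zeta$ are mixtures, of bounded total weight, of functions $L_x/L_w$, $L_x$ and $L_xL_w$ with $S(x)$ and $T(w)$ bounded. By (8), the logarithm of each of these is at most $C|h|-\gamma|h|^2$. Its $h$-derivatives of each positive order are at most $C(1+|h|)$. So the three functions and their derivatives are $O(e^{-|h|})$, uniformly in $m$ and $w\in\mathcal B$. Arzelà–Ascoli and dominated convergence give the claim.

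*Repairing a failure.* Fix $M\ge2$ and let $\eta=1/M$. Fail outright with probability $\eta$; otherwise run the main step. The missing mass is $\pi_\theta^m(w)g_w(\theta)$, where $g_w=1-(1-\eta)\rho_w$. We will build a trial that returns $w$ with probability

$$\tfrac15\,(1+M\zeta(\theta))\,\pi_\theta^m(w)\,g_w(\theta),\qquad(10)$$

at cost at most $C_0m$, where $C_0$ does not depend on $M$, $\chi$ or $R$. The factor $1+M\zeta$ is what will make the repair cheap.

For $w\notin\mathcal B$ we have $g_w=1$. For $w\in\mathcal B$,

$$(1+M\zeta)g_w=(1-\eta)(1-\rho)+\zeta+(\eta+e_w),\qquad e_w=(1-\eta)\big[\rho-\rho_w+M\zeta(1-\rho_w)\big].$$

By (9),

$$\limsup_m\ \sup_{w\in\mathcal B}\|e_w\|_m\le M\|\zeta_\infty(1-r)\|_{H^k}+\|r\,P(|T|>R)\|_{H^k}.$$

Here $\zeta_\infty$ is a Schwartz function of $h$, and so is $r$ for each fixed $\chi$. As the ball on which $\chi=1$ grows, $1-r$ and its derivatives tend to zero boundedly and locally uniformly. The same is true of $P(|T|>R)$ as $R\to\infty$. Choosing $\chi$, then $R$, then $m$, we get $\|e_w\|_m\le2\eta e_0$ for all $w\in\mathcal B$. By Lemma 9(b), a coin with bias $\eta+e_w=2\eta(\frac12+e_w/2\eta)$ then costs at most $Cm$.

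The trial picks one of five options uniformly. The first four make $m$ slow draws to get $w$. Option one returns $w$ if $w\notin\mathcal B$. Options two, three and four return $w\in\mathcal B$ with probabilities $(1-\eta)(1-\rho)$, $\zeta$ and $\eta+e_w$, respectively. The coins for $\rho$ and $\zeta$ are obtained by carrying out the experiments that define them.

Option five must return each $w\notin\mathcal B$ with probability $M\zeta\pi_\theta^m(w)$. For this we use exchangeability, in the spirit of von Neumann [**21**] and Elias [**6**]. Make $2m$ slow draws, and consider their $(2m)!$ rearrangements into two halves $(w,v)$. Select each rearrangement having $|T(w)|>R$ and $|T(v)|\le1$ with probability $M/(2m)!$.

These probabilities sum to at most 1 when $R$ is large. Indeed, whatever symbols were drawn, a random rearrangement has $E|T(w)-T(v)|^2\le\sum_j1/\pi_j$, by the hypergeometric variance. So the eligible fraction is at most $(R-1)^{-2}\sum_j1/\pi_j$. Return the selected $w$ if a fresh input string has $|S|\le1$. By exchangeability, $w$ is returned with the required probability. This establishes (10).

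*The total cost.* After a failure, repeat the trial until it returns a string. Since (10) is proportional in $w$ to the missing mass, the result is exact. A trial succeeds with probability $(1+M\zeta)/5$ times the failure probability, so the total cost is at most

$$n+\frac{5C_0m}{1+M\zeta(\theta)}.$$

This is continuous in $\theta$. Also $\zeta(\theta_0)\to\zeta_\infty(0)>0$, a number that does not depend on $M$. Taking $M$ large at the outset proves the lemma. □

## 5. Nothing Cheaper Will Do.

*Proof of Theorem 1(b).* Choose $g\in\mathcal F$, $u$ and $\tau>0$ with $K(f,g)-\tau>c'(K(f,g;u)+\tau)$, and let $n=\lfloor c'm\rfloor$. Compare $(\beta,f)$ with the model $P'$ that has error density $g$ and intercept lowered by $u$.

Let $A$ be the event that $\sum_j\log(f/g)(W_j)\ge m(K(f,g)-\tau)$. Let $B$ be the event that the log likelihood ratio of the first $n$ observations is at most $n(K(f,g;u)+\tau)$. By exactness and the law of large numbers, $P(A\cap B)\to1$. Exactness under $P'$ gives $P'(A)\le e^{-m(K(f,g)-\tau)}$. Hence

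$$P(A\cap B\cap\{N_m\le n\})\le e^{n(K(f,g;u)+\tau)}P'(A)\to0.\qquad\square$$

*Proof of Theorem 4, lower bound.* We may assume $E_\theta N_m<\infty$. By Wald's identity, the divergence between the laws of the stopped data under $\theta$ and $\theta'$ is $E_\theta N_m\cdot KL(P_\theta\|P_{\theta'})$. Processing cannot increase it, and the divergence between the output laws is $m\,KL(Q_\theta\|Q_{\theta'})$. □

*Proof of Theorem 3.* Write $N=N_m$ and $W=W_1$, and suppose $E_{\beta,f}N<\infty$. For $h$ as in the statement, the stopped likelihood ratio is $\Lambda_t=\prod_{i\le N}(1+th(\varepsilon_i))$. Exactness says that

$$E[h(W)\Lambda_t]=t\int h^2f.$$

By Wald's identity, $E(\sqrt{\Lambda_t}-1)^2\le-E\log\Lambda_t=O(t^2)$. So $(\sqrt{\Lambda_t}-1)/t$ is bounded in $L^2$. As $t\to0$ it converges almost surely, hence weakly in $L^2$, to $\frac12\sum_{i\le N}h(\varepsilon_i)$. Also $\sqrt{\Lambda_t}+1\to2$ in $L^2$. We may therefore differentiate, and get

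$$E\Big[h(W)\sum_{i\le N}h(\varepsilon_i)\Big]=\int h^2f.\qquad(11)$$

If the theorem is false, $E_{\beta,f}N$ is bounded on a bounded set of $\beta$ of positive measure. Give $\beta$ the uniform distribution on that set; (11) still holds. Take

$$h_k(w)=\chi(w)(\cos kw-a_k),$$

where $\chi\ge0$ is a fixed, non-zero, even function in $C_c^\infty$, and $a_k\to0$ makes $\int h_kf=0$. The right side of (11) tends to $\frac12\int\chi^2f>0$.

On $\{N=n\}$, the output $W$ is determined by $Y_1,\dots,Y_n$ and the randomization. Given these, $\beta$ has a density, and therefore so does each $\varepsilon_i=Y_i-x_i^T\beta$ with $i\le n$. By the Riemann–Lebesgue lemma, the conditional mean of $h_k(\varepsilon_i)$ tends to zero. The integrand in (11) is bounded by a constant times $N$, so the left side tends to zero. This contradiction proves the theorem. □
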